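# Sharp Error Bounds for Best-response Traps in Lattice Convex-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-player lattice convex-quadratic game whose interaction matrices have all singular values at most $\sigma<1$. The best-response (BR) algorithm then ends in a finite set of strategies called a trap. Sankaranarayanan proved that a mixed equilibrium of the game restricted to the trap is an approximate equilibrium of the whole game, and conjectured that it is exact. We show that the worst-case error is exactly $\lambda\pi^2\min\{\sigma,1/2\}/(1-\sigma)^2$. Here $\lambda$ bounds the eigenvalues of the quadratic terms, and $\pi$ bounds the distance between continuous and lattice best responses. Planar lattices attain this value for a suitable initial point and tie-breaking rule. In growing dimension it is approached by games with only one trap, so no initial point, order of play or distribution on the trap improves it. On $\mathbb Z^n$ with $n\ge70$ and eigenvalues in $[1/\kappa,1]$, the worst-case error is $\Theta(n(\tau+\tau^2))$, where $\tau=\sigma\sqrt\kappa/(1-\sigma)$. Finally, as $\sigma\to1$, three integer variables per player suffice for an error of order $(1-\sigma)^{-2}$ from every initial point.

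## 1 Introduction

A simple way to look for a Nash equilibrium is to let the players repeatedly respond optimally to each other. With discrete strategies this process often cycles. One can then solve the small finite game formed by the strategies on the cycle, and hope that its mixed-strategy Nash equilibrium (MNE) is good for the original game. Sankaranarayanan [8] analyzed this method for the following games.

**Definition 1.** In a *lattice convex-quadratic simultaneous game*, two players solve
$$
\min_{x\in\Lambda_1}\ \tfrac12x^\top Q_1x+(C_1y+d_1)^\top x,
\qquad
\min_{y\in\Lambda_2}\ \tfrac12y^\top Q_2y+(C_2x+d_2)^\top y .
\tag{LCQS}
$$
The lattices $\Lambda_i$ have full rank, and the matrices $Q_i$ are symmetric positive definite.

The objectives are *positively adequate* if the *interaction matrices* $R_i=Q_i^{-1}C_i$ have all singular values below 1. Under this assumption, the BR algorithm terminates in a trap [8, Theorem 2]. Moreover, an MNE of the restricted game leaves each player a bounded gain $\Delta$ from deviating [8, Corollary 10]. The experiments in [8] always found $\Delta=0$, and Conjecture 1 of that paper asserts that this is always so. A small example shows otherwise.

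**Example 1.** Let $M\ge1$ be an integer and let $1-\frac1{2M}<\sigma<1$. Consider
$$
\min_{x\in\mathbb Z}\ \tfrac12x^2+\sigma xy,\qquad \min_{y\in\mathbb Z}\ \tfrac12y^2-\sigma xy .
$$
The integer nearest to $\sigma M$ is $M$, so the algorithm started at $(M,M)$ cycles through $\{\pm M\}^2$. The restricted game is matching pennies. At its only MNE, either player gains $M^2/2$ by playing $0$.

For $M=1$, this cycle appears in Fabiani and Sagratella [4, Example 1] as an instance of non-convergence. Example 1 refutes the conjecture, but it does not tell us the best valid $\Delta$. It also relies on a poor initial point: the experiments in [8] start at the origin, which here is an equilibrium. One might therefore hope that a good initial point, or enough restarts, would give a much better guarantee. We determine the best $\Delta$ and show that this hope fails.

**Contributions.** All results concern two players with positively adequate objectives. Let $\sigma<1$ bound the singular values of the $R_i$, and let $\lambda$ bound the eigenvalues of the $Q_i$. Let $\pi$ bound the distance between continuous and lattice best responses.

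1. The best valid guarantee is
$$
\Delta^*=\lambda\pi^2\,\frac{\min\{\sigma,1/2\}}{(1-\sigma)^2}
$$
(Corollary 3). The bound in [8] is $\lambda\pi^2(3-\sigma)^2/(1-\sigma)^2$. As $\sigma\to1$, it can thus be improved by a factor of 8 and no more. We also find the exact value when the players have different parameters (Theorems 1 and 2).
2. As the dimension grows, $\Delta^*$ is approached by games with only one trap (Theorem 4). The lower bound holds for every initial point, every tie-breaking rule and every distribution on the trap, including correlated ones.
3. On $\mathbb Z^n$ with $n\ge70$ and eigenvalues in $[1/\kappa,1]$, we determine the worst-case error up to an absolute constant, simultaneously in $n$, $\kappa$ and $\sigma$ (Theorem 5). The lower bound again holds from every initial point.
4. With identity quadratic terms and three integer variables per player, the error from every initial point can already be of order $(1-\sigma)^{-2}$ as $\sigma\to1$ (Theorem 6).

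### 1.1 Related Literature

**Integer programming games.** Solving a finite game on sampled strategies is also the basis of the method of Carvalho, Lodi and Pedroso [2], which goes on to add profitable deviations to the sample. Lee et al. [7] use random restarts of best responses to find pure equilibria. Our lower bounds concern the method of [8], with or without restarts.

**The BR algorithm.** Traps are closely related to the sink equilibria of Goemans, Mirrokni and Vetta [5]. For mixed-integer games with contractive relaxations, Fabiani and Sagratella [4] confine the iterates to a ball whose radius is proportional to the proximity divided by the contraction gap. The first step of our upper bound is an estimate of this kind, as is [8, Theorem 9]. The closest earlier lower bound on the error of a trap is [8, Theorem 7], whose games are not positively adequate.

**Rounding.** The effect in Example 1, where rounding cancels a contraction, is known in digital filtering as the deadband effect; see Jackson [6] on the resulting limit cycles. Baier et al. [1] arrange rounded linear maps in a ring of stages to prove hardness results. Cheng et al. [3] use a planar quadratic that ties the origin with a long integer vector. We use devices of all three kinds. Our additional task is to make a large cycle attract *every* initial point without increasing the singular values.

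## 2 Definitions and Algorithm descriptions

### 2.1 Lattices and targets.

We write $\|\cdot\|$ for the Euclidean and spectral norms. We also write $\langle z,w\rangle_Q=z^\top Qw$ and $\|z\|_Q^2=\langle z,z\rangle_Q$. The continuous best responses, or *targets*, are
$$
u_1(y)=-Q_1^{-1}(C_1y+d_1),\qquad u_2(x)=-Q_2^{-1}(C_2x+d_2).
$$
The first player's cost is $\frac12\|x\|_{Q_1}^2-\langle u_1(y),x\rangle_{Q_1}$, and the second player's cost is analogous. A best response is therefore a $Q_i$-nearest lattice point to the target. Against a mixed strategy, it is a nearest point to the mean target.

Let $\sigma_i=\|R_i\|$. Let $\lambda_i$ and $\kappa_i$ be the largest eigenvalue and the condition number of $Q_i$. The *covering radius* $\mu_i$ is the largest Euclidean distance from a point to $\Lambda_i$. The *proximity* $\pi_i$ is the supremum of $\|z-u\|$ over all points $u$ and all $Q_i$-nearest lattice points $z$ to $u$. Comparing such a $z$ with a Euclidean nearest point gives
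$$
\|z-u\|_{Q_i}\le\sqrt{\lambda_i}\,\mu_i,\qquad \mu_i\le\pi_i\le\sqrt{\kappa_i}\,\mu_i. \tag{1}
$$

We specify examples by their targets and allow translates of lattices as strategy sets. Translating back gives an instance of (LCQS) with the same $Q_i$, the same $C_i$ and the same gains from deviations.

### 2.2 The BR algorithm.

From an initial profile $(x^0,y^0)$, the algorithm lets $x^{t+1}$ be a best response to $y^t$ and $y^{t+1}$ a best response to $x^t$. When a profile repeats, it returns the sets $S_x,S_y$ of strategies used between the two occurrences. These sets form a trap in the following sense.

**Definition 2.** A *trap* is a pair of finite nonempty strategy sets $(S_x,S_y)$ such that

- (a) every strategy in either set has a best response in the other set;
- (b) every strategy in either set is a best response to some strategy in the other set.

A *trap equilibrium* is an MNE of the game restricted to a trap. A *chain* is a sequence of strategies, belonging alternately to the two players, in which each term is a best response to the preceding one.

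### 2.3 Regret and forced error.

Under a distribution on profiles, a player's *regret* is the largest decrease in expected cost obtainable by switching to a fixed strategy. A mixed profile is a $\Delta$-MNE if both regrets are at most $\Delta$.

**Definition 3.** A game *forces error* $E$ if the following hold.

- (i) It has exactly one trap, and this trap has the form $(\{x^+,x^-\},\{y^+,y^-\})$.
- (ii) The segments $[x^-,x^+]$ and $[y^-,y^+]$ contain no other strategies.
- (iii) Under every distribution on the four profiles of the trap, some player has regret at least $E$.

In such a game, it does not help to restart the algorithm, to pool its outputs, or to add the lattice points in their convex hulls.

## 3 Main Results.

We first find the error of the worst trap. We then state three lower bounds that hold from every initial point. Their proofs rest on two propositions for building games with a single trap.

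### 3.1 The exact error of a trap.

For $e,s\ge0$, define
$$
g(e,s)=\tfrac12\big[(e+s)^2-\max\{0,e^2-s^2\}\big]=(e+s)\min\Big\{s,\frac{e+s}2\Big\}.
$$
This function is homogeneous of degree two and nondecreasing in each argument. Also define
$$
r_1=\frac{\pi_1+\sigma_1\pi_2}{1-\sigma_1\sigma_2},\qquad r_2=\frac{\pi_2+\sigma_2\pi_1}{1-\sigma_1\sigma_2},
$$
so that $r_1=\pi_1+\sigma_1r_2$ and $r_2=\pi_2+\sigma_2r_1$.

**Theorem 1.** *Suppose (LCQS) has positively adequate objectives. At every trap equilibrium, the first player's regret is at most*
$$
\lambda_1\,g(\mu_1,\sigma_1r_2)\le\lambda_1\,g(\pi_1,\sigma_1r_2).
$$
*The symmetric bound holds for the second player.*

**Theorem 2.** *For all $\sigma_1,\sigma_2\in(0,1)$ and all $\pi_1,\pi_2,\lambda_1,\lambda_2>0$, there is a game with these parameters, planar lattices and $Q_i=\lambda_iI$ that has the following property. For some initial point and tie-breaking rule, the BR algorithm returns a trap whose only equilibrium attains the bounds of Theorem 1 for both players.*

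Substituting common parameters gives the formula in the introduction.

**Corollary 3.** *Let $0<\sigma<1$ and $\pi,\lambda>0$. Among games with $\sigma_i\le\sigma$, $\pi_i\le\pi$ and $\lambda_i\le\lambda$, the largest regret at a trap equilibrium is exactly $\lambda\pi^2\min\{\sigma,1/2\}/(1-\sigma)^2$.*

*Proof of Theorem 1.* Since $\sigma_1\sigma_2<1$, there is a unique real pair with $x^c=u_1(y^c)$ and $y^c=u_2(x^c)$. Let $a_1=\max_{x\in S_x}\|x-x^c\|$ and $a_2=\max_{y\in S_y}\|y-y^c\|$. Property (b) gives $a_1\le\pi_1+\sigma_1a_2$ and $a_2\le\pi_2+\sigma_2a_1$. Hence $a_i\le r_i$.

Let $Y$ be distributed as the second player's equilibrium strategy. Put $U=u_1(Y)$ and $\bar u=\mathbb EU$. By (a), we can choose a best response $X\in S_x$ to each value of $Y$. Write $Q=Q_1$, and set
$$
e^2=\mathbb E\|X-U\|_Q^2,\qquad s^2=\mathbb E\|U-\bar u\|_Q^2 .
$$
By (1), $e^2\le\lambda_1\mu_1^2$. Moreover,
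$$
s^2\le\lambda_1\sigma_1^2\,\mathbb E\|Y-\mathbb EY\|^2\le\lambda_1\sigma_1^2\,\mathbb E\|Y-y^c\|^2\le\lambda_1\sigma_1^2r_2^2 .
$$

Every strategy in the first player's support minimizes $\|x-\bar u\|_Q$ over $S_x$. By Minkowski's inequality, this minimum is at most $(\mathbb E\|X-\bar u\|_Q^2)^{1/2}\le e+s$. On the other hand, $X$ is a nearest lattice point to $U$, so every $w\in\Lambda_1$ satisfies
$$
e^2\le\mathbb E\|w-U\|_Q^2=\|w-\bar u\|_Q^2+s^2 .
$$
The gain from deviating to $w$ is therefore at most $\frac12[(e+s)^2-\max\{0,e^2-s^2\}]=g(e,s)$. The monotonicity and homogeneity of $g$ finish the proof. ∎

*Proof of Theorem 2.* For $e,s>0$, Proposition 9 in the appendix provides a translate $\Gamma(e,s)=-\Gamma(e,s)$ of a planar lattice with covering radius $e$. In it, $(e+s,0)$ is a nearest point to $(s,0)$, and the least squared norm is $\max\{0,e^2-s^2\}$.

Give the players the strategy sets $\Gamma(\pi_1,\sigma_1r_2)$ and $\Gamma(\pi_2,\sigma_2r_1)$, with targets $u_1(y)=-\sigma_1y$ and $u_2(x)=\sigma_2x$. Since $Q_i=\lambda_iI$, proximity equals covering radius.

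Put $x^\pm=\pm(r_1,0)$ and $y^\pm=\pm(r_2,0)$. Then $x^+,y^+,x^-,y^-,x^+$ is a chain. Started at $(x^+,y^+)$, with ties broken toward these points, the algorithm returns these four strategies. At $(x^\alpha,y^\beta)$, where $\alpha,\beta=\pm1$, the costs are
$$
\lambda_1\big(\tfrac12r_1^2+\sigma_1r_1r_2\alpha\beta\big)\quad\text{and}\quad\lambda_2\big(\tfrac12r_2^2-\sigma_2r_1r_2\alpha\beta\big).
$$
The only restricted MNE is uniform, so both mean targets vanish. The best deviation is then a strategy of least norm. It gains $\lambda_1g(\pi_1,\sigma_1r_2)$ for the first player and $\lambda_2g(\pi_2,\sigma_2r_1)$ for the second. ∎

### 3.2 Errors that no initial point avoids.

Theorem 2 chooses the initial point and the ties against the algorithm. In high dimension, giving both choices to the algorithm does not improve the constant.

**Theorem 4.** *Let $\sigma,\varepsilon\in(0,1)$.*

*(i) There is a game with $Q_1=Q_2=I$, $\sigma_i\le\sigma$ and a common proximity $\pi$ that forces error*
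$$
(1-\varepsilon)\,\pi^2\,\frac{\min\{\sigma,1/2\}}{(1-\sigma)^2}.
$$

*(ii) Suppose $\sigma>1/2$, and let $M$ be the largest integer strictly below $1/(2(1-\sigma))$. For all sufficiently large $n$, there is a game on $\mathbb Z^n\times\mathbb Z^n$ with $Q_1=Q_2=I$ and $\sigma_i\le\sigma$ that forces error $(1-\varepsilon)nM^2/2$.*

In the setting of (ii), Corollary 3 gives the upper bound $n/(8(1-\sigma)^2)$. Thus the constant is asymptotically sharp as $\sigma\to1$ even on the integer lattice.

The dimension in Theorem 4 depends on $\sigma$ and $\varepsilon$. The next result removes this dependence at the cost of a constant factor, and it allows ill-conditioned objectives.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $n\ge70$, $\kappa\ge1$ and $0<\sigma<1$, and put $\tau=\sigma\sqrt\kappa/(1-\sigma)$. Consider games on $\mathbb Z^n\times\mathbb Z^n$ with $\sigma_i\le\sigma$ and all eigenvalues of $Q_1,Q_2$ in $[1/\kappa,1]$.*

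*(i) In every such game, every trap equilibrium has regrets at most $\frac n4(\tau+\tau^2)$.*

*(ii) Some such game, with rational data, forces error $cn(\tau+\tau^2)$.*

In other words, the losses from dimension, conditioning and weak contraction can all occur together. The last of these needs very few variables.

**Theorem 6.** *For every integer $M\ge1$, there is a game on $\mathbb Z^3\times\mathbb Z^3$ with $Q_1=Q_2=I$ and $\sigma_1=\sigma_2=\sigma=1-\frac1{16M+2}$ that forces error*
$$
M^2\ge\frac1{324(1-\sigma)^2}.
$$

**Remark 1.** These games do have much better approximate equilibria. Let $x$ and $y$ be best responses to the real points $y^c$ and $x^c$ from the proof of Theorem 1. Then $\|x-u_1(y)\|\le\pi_1+\sigma_1\pi_2$, and similarly for $y$, so both regrets are at most $2\lambda\pi^2$. In Theorem 6 this bound is $3/2$. Running the algorithm from this profile and solving the restricted game raises the error to at least $M^2$.

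### 3.3 Games with a single trap.

Call a linear map $J$ a *symmetry* of $(\Gamma,Q)$ if $J^2=I$, $J\Gamma=\Gamma$ and $J$ preserves $\|\cdot\|_Q$.

**Proposition 7.** *Consider a game with strategy sets $\Gamma_1,\Gamma_2\subset\mathbb R^n$ and linear targets. Let $J$ be a symmetry of both $(\Gamma_i,Q_i)$ such that $u_iJ=Ju_i=-u_i$. Let $x^-=Jx^+$ and $y^-=Jy^+$, and suppose that $x^+-x^-$ and $y^+-y^-$ are primitive lattice vectors. If every infinite chain eventually follows the cycle*
$$
x^+\to y^+\to x^-\to y^-\to x^+,
$$
*then the game forces error $\min\{E_1,E_2\}$, where*
$$
E_1=\tfrac12\Big(\|x^+\|_{Q_1}^2-\min_{w\in\Gamma_1}\|w\|_{Q_1}^2\Big),\qquad
E_2=\tfrac12\Big(\|y^+\|_{Q_2}^2-\min_{w\in\Gamma_2}\|w\|_{Q_2}^2\Big).
$$

*Proof.* Best responses on the cycle are unique. Otherwise a chain could take a second best response, return to the cycle, and repeat this forever.

Take a strategy in a trap. Following property (b) backwards in the finite trap shows that it can be reached from a closed chain. A closed chain can be repeated forever, so it follows the given cycle. By uniqueness, the strategy we took lies on that cycle. By (a), the trap is the whole cycle. This proves (i) of Definition 3, and primitivity gives (ii).

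Since $J$ is self-adjoint for both inner products and negates all targets, the costs at $(x^\alpha,y^\beta)$ have the form
$$
\tfrac12\|x^+\|_{Q_1}^2+k_1\alpha\beta\quad\text{and}\quad\tfrac12\|y^+\|_{Q_2}^2-k_2\alpha\beta .
$$
The uniqueness of the best responses gives $k_1,k_2>0$. Against any strategy, player $i$'s costs at $w$ and $Jw$ average to $\frac12\|w\|_{Q_i}^2$. So under any distribution on the trap, the regrets are at least $E_1+k_1\mathbb E[\alpha\beta]$ and $E_2-k_2\mathbb E[\alpha\beta]$. One of the two added terms is nonnegative, which proves (iii). ∎

**Remark 2.** The order of play does not matter in these games, provided both players revise infinitely often. The current strategies are the ends of longer and longer chains from the initial strategies. Best-response sets are finite, so König's lemma shows that all sufficiently long such chains end on the cycle.

We will generate the two signs with the following observation.

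> **(S)** Let $0<\eta\le\frac12$. If each term of a sequence is a nearest point of $\mathbb Z+\frac12$ to $\eta$ times the preceding term, then the sequence is eventually constant at $\frac12$ or at $-\frac12$.

Indeed, from the second term on, the sign is preserved and consecutive terms satisfy $|t'|\le|t|/2+1/2$.

Fix an integer $N\ge0$, and put $v=(N,1)$ and $H=\|v\|$. Let $P=I_2$ if $N=0$. Otherwise define the symmetric matrix $P$ by
$$
z^\top Pz=\tfrac13\big[(z_1/N-z_2)^2+z_2^2\big].
$$
For $N\ge1$, its trace is at most 1 and its determinant is $1/(9N^2)$, so its eigenvalues lie in $[1/(9N^2),1]$. In all cases, $(1,0)$ and $v$ form a $P$-orthogonal basis of $\mathbb Z^2$. Hence:

> **(P)** The $P$-nearest points of $\mathbb Z^2$ to $tv$ are the points $t'v$, where $t'$ is a nearest integer to $t$.

**Definition 4.** A *register* consists of a translate $\Gamma$ of a full-rank lattice, a positive definite matrix $Q$, a symmetry $J$ of $(\Gamma,Q)$, a matrix $A$ and a vector $h$. We require
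$$
\|A\|\le\sigma,\qquad AJ=JA=-A,\qquad Jh=-h,\qquad A^\top h=0 .
$$
We also require a point $z^*$ such that every sequence in $\Gamma$, in which $z_{t+1}$ is a $Q$-nearest point to $Az_t+h$, is eventually equal to $z^*$. The *value* of the register is $\frac12(\|z^*\|_Q^2-\min_{w\in\Gamma}\|w\|_Q^2)$.

A direct sum of registers is a register, and both the values and the quantities $\|h\|^2$ add. The condition $A^\top h=0$ lets us supply the input $h$ from additional variables without increasing the norm beyond $\sigma$.

**Proposition 8.** *Take a register of value $E$ and a positive integer $K\ge6\|h\|^2/(\sigma H)^2$. There is a game with $\sigma_i\le\sigma$ that forces error $E$, in which both players have strategy set $\Gamma\times(\mathbb Z^2+v/2)^K$ and quadratic term $Q\oplus P^{\oplus K}$.*

*Proof.* Write a strategy as $(z,b)$ with $b=(b_1,\dots,b_K)$. Put $t_k=b_k^\top v/H^2$, and let $\bar t$ be the mean of the $t_k$. With $\eta=\sigma/(2K)$, define
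$$
\widehat A(z,b)=(Az+2\bar t\,h,\ \eta t_1v,\dots,\eta t_1v),\qquad \widehat J=J\oplus(-I).
$$
Then $\widehat J$ is a symmetry and $\widehat A\widehat J=\widehat J\widehat A=-\widehat A$. Using $A^\top h=0$ and $\sum_kt_k^2\le\|b\|^2/H^2$, we obtain
$$
\|\widehat A(z,b)\|^2\le\sigma^2\|z\|^2+\Big(\frac{4\|h\|^2}{KH^2}+K\eta^2\Big)\|b\|^2\le\sigma^2\|(z,b)\|^2 .
$$

Take the targets $u_2=\widehat A$ and $u_1=-\widehat A$. Given a chain $x_0,y_0,x_1,y_1,\dots$, apply $\widehat J^{\,j}$ to $x_j$ and $y_j$. In the resulting sequence, each term is a nearest point to the image of its predecessor under $\widehat A$.

By (P) and (S), the blocks $b_k$ eventually all equal $v/2$ or all equal $-v/2$. After applying $\widehat J$ to the whole sequence if necessary, we may assume the former. From then on $2\bar t=1$, so the first component eventually equals $z^*$.

The original chain therefore eventually follows the cycle of Proposition 7, with $x^+=y^+=(z^*,v/2,\dots,v/2)$. The difference $x^+-x^-$ has the primitive vector $v$ as a block, so it is primitive. Finally, $v/2$ has least $P$-norm in $\mathbb Z^2+v/2$, so $E_1=E_2=E$. ∎

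### 3.4 The sharp constant from every initial point.

The idea is to write a large value once and let the deadband copy it many times.

*Proof of Theorem 4.* Take $N=0$, so that $P=I$ and $H=1$. Let $\Gamma_0=-\Gamma_0$ be a lattice translate, and let $z\in\Gamma_0$ be the unique nearest point to $\sigma z$. On $\Gamma_0^L$, take $Q=I$, $J=-I$ and
$$
A(w_1,\dots,w_L)=(0,\sigma w_1,\dots,\sigma w_{L-1}),\qquad h=(z,0,\dots,0).
$$
Every sequence reaches $(z,\dots,z)$ within $L$ steps and stays there, so this is a register. Proposition 8 applies with $K=\lceil6\|z\|^2/\sigma^2\rceil$, which does not depend on $L$.

For (i), choose $0<s<\sigma/(1-\sigma)$, and take $\Gamma_0=\Gamma(1,s)$ and $z=(1+s,0)$. The point $\sigma z$ lies strictly between $(s,0)$ and $z$. Since $z$ is a nearest point to $(s,0)$, it is the unique nearest point to $\sigma z$. The game forces error $Lg(1,s)$, and its proximity satisfies $\pi^2=L+K/2$. Let $L\to\infty$ and then $s\uparrow\sigma/(1-\sigma)$. The ratio of the error to $\pi^2$ tends to $\min\{\sigma,1/2\}/(1-\sigma)^2$.

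For (ii), take $\Gamma_0=\mathbb Z$ and $z=M$. The game has dimension $n=L+2K$ and forces error $LM^2/2$. ∎

### 3.5 Integer lattices of any large dimension.

When $\sigma$ is close to 1, writing a large value in one step takes too many variables. Instead, we build it up through successive roundings, each of which adds $1/3$.

*Proof of Theorem 5.* The covering radius of $\mathbb Z^n$ is $\sqrt n/2$. By (1), $\sigma_1r_2\le\tau\sqrt n/2$, and likewise for $\sigma_2r_1$. Part (i) now follows from Theorem 1 and $g(1,\tau)\le\tau+\tau^2$.

For (ii), we may decrease $\sigma$ slightly and assume that it is rational with odd denominator. Take $N=2\lfloor\sqrt\kappa/6\rfloor$. Then the eigenvalues of $P$ lie in $[1/\kappa,1]$, the integer $H^2=N^2+1$ is odd, and
$$
H^2\ge(N+2)^2/5\ge\kappa/45 .
$$
It suffices to construct a rational register on a translate of $\mathbb Z^d$, with eigenvalues in $[1/\kappa,1]$, such that

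- its value is at least an absolute constant times $\tau+\tau^2$;
- it satisfies the hypothesis of Proposition 8 for some $K$ with $d+2K\le70$.

Indeed, we can then take $\lfloor n/70\rfloor$ copies and multiply $K$ by the number of copies. We fill the remaining coordinates with trivial registers, for which $\Gamma=\mathbb Z$, $A=0$ and $h=0$.

**Case 1: $\sigma<35/36$.** Choose a rational $a\in[\sigma H/8,\sigma H/4]$, so that $a\ge\tau/2016$. We use a planar register with $Q=I$ and $A=0$, in which $J$ exchanges the two coordinates.

If $a\ge1$, take $\Gamma=\mathbb Z^2$ and $h=z^*=(\lfloor a\rfloor,-\lfloor a\rfloor)$. The value is $\lfloor a\rfloor^2\ge(a+a^2)/8$.

If $a<1$, put $\gamma=\frac12-\frac a4$, and take $\Gamma=(\mathbb Z-\gamma)^2$ and $h=(a/2,-a/2)$. The unique nearest point to $h$ is $z^*=(1-\gamma,-\gamma)$, and the least squared norm in $\Gamma$ is $2\gamma^2$. The value is $a/4\ge(a+a^2)/8$.

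In both subcases $\|h\|^2\le2a^2\le(\sigma H)^2/8$, so $K=1$ suffices.

**Case 2: $\sigma>35/36$.** Put $\rho=1-\sigma$. In $\mathbb R^6$, define
$$
V=(v,v,v),\qquad h_0=0,\qquad h_1=\tfrac13(-v,-v,2v),\qquad h_2=-h_1 .
$$
Each $h_j$ is orthogonal to $V$, and $tV+h_j\in\mathbb Z^6$ whenever $t\in\mathbb Z+j/3$. The *reading* of $z\in\mathbb R^6$ is $z^\top V/\|V\|^2$.

The register has $\Gamma=\mathbb Z^{36}$ and $J=-I$. It consists of six stages, each a copy of $\mathbb Z^6$, arranged in a ring:
$$
\text{coarse }0\to\text{fine }0\to\text{coarse }1\to\text{fine }1\to\text{coarse }2\to\text{fine }2\to\text{coarse }0 .
$$
Coarse stages have quadratic term $P^{\oplus3}$, and fine stages have quadratic term $I$. A stage with index $j$ has target $\sigma\theta V+h_j$, where $\theta$ is the reading of the preceding stage. This defines $A$ and $h$, with
$$
\|A\|=\sigma,\qquad A^\top h=0,\qquad \|h\|^2=8H^2/3 .
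$$
Since $\sigma^2>16/17$, we can take $K=17$, and $36+2K=70$.

*Reduction to one variable.* Write $[\,\cdot\,]$ for coordinatewise rounding to the nearest integer. Every number rounded below has odd denominator, so there are no ties.

By (P), coarse stage $j$ responds to the target $t_0V+h_j$ with $tV+h_j$, where $t$ is the point of $\mathbb Z+j/3$ nearest to $t_0$. Its reading is then $t$. At the next step, fine stage $j$ becomes $tV+h_j-[\rho tV]$. The reading of this vector is $t-\ell(t)$, where
$$
\ell(t)=\frac{N[\rho Nt]+[\rho t]}{H^2}.
$$
The function $\ell$ is odd and nondecreasing on $\frac13\mathbb Z$, and $0\le\ell(t)\le2\rho t$ for $t\ge0$.

One step later, the next coarse stage has as its reading the point of $t+\frac13+\mathbb Z$ nearest to $\sigma(t-\ell(t))$. This point is
$$
\varphi(t)=t+\tfrac13-\big[\tfrac13+\psi(t)\big],\qquad\text{where }\psi(t)=\rho t+\sigma\ell(t).
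$$
The function $\psi$ is odd and increasing, and $\rho t\le\psi(t)\le3\rho t$ for $t\ge0$.

*Convergence.* Let $t^*$ be the least $t\in\frac13\mathbb Z$ with $\psi(t)>\frac16$. Then $t^*>1/(18\rho)>2$. By minimality, $\rho(t^*-\frac13)\le\frac16$, so $\psi(t^*)\le\frac12+\rho<\frac76$. Using also $|\varphi(t)-t+\psi(t)|\le\frac12$, we obtain
$$
\begin{array}{ll}
t+\frac13\le\varphi(t)\le\frac12 & \text{if } t<0,\\[2pt]
\varphi(t)=t+\frac13 & \text{if } 0\le t<t^*,\\[2pt]
\varphi(t)=t-\frac23 & \text{if } t=t^*,\\[2pt]
0\le\varphi(t)\le t-\frac23 & \text{if } t>t^* .
\end{array}
$$
Every orbit of $\varphi$ thus enters the cycle $t^*-\frac23,\ t^*-\frac13,\ t^*$. This cycle has exactly one point in each class $\mathbb Z+j/3$.

All coarse readings lie on the orbits of the six coarse readings produced in the first two steps. Hence every stage is eventually constant, at a point that does not depend on the initial state. We therefore have a register.

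*Value.* Since $\rho<1/36$, the final reading of each fine stage is at least
$$
(1-2\rho)\big(t^*-\tfrac23\big)\ge\frac{17}{18}\cdot\frac1{27\rho}\ge\frac1{30\rho}.
$$
There are three fine stages, $\|V\|^2=3H^2$, and $0\in\Gamma$. So the value is at least
$$
\frac{H^2}{200\rho^2}\ge\frac{\tau^2}{9000}\ge\frac{\tau+\tau^2}{18000},
$$
where the last step uses $\tau\ge1$. ∎

### 3.6 Three variables per player.

*Proof of Theorem 6.* Put $\rho=1-\sigma=1/(16M+2)$. The strategy sets are
$$
\Gamma_1=\mathbb Z\times\mathbb Z\times(\mathbb Z+\tfrac12),\qquad \Gamma_2=(\mathbb Z+\tfrac12)\times\mathbb Z\times(\mathbb Z+\tfrac12).
$$
We describe a vector $z$ by the coordinates $(p,q,z_3)$, where $p=z_1+z_2$ and $q=z_1-z_2$. In these coordinates, let
$$
u_2(p,q,z_3)=\Big(\sigma p,\ \frac{z_3-q}4,\ \frac{z_3}4\Big),\qquad
\tilde u(p,q,z_3)=\Big(\sigma p,\ z_3+\frac q4,\ \frac{z_3}4\Big),
$$
and put $u_1=-\tilde u$. In the orthonormal coordinates $(p/\sqrt2,q/\sqrt2,z_3)$, each of $u_2$ and $\tilde u$ is the direct sum of $\sigma$ and a $2\times2$ block. The squared Frobenius norm of this block is at most $5/8<\sigma^2$. Hence $\sigma_1=\sigma_2=\sigma$.

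Given a chain $x_0,y_0,x_1,y_1,\dots$, multiply $x_j$ and $y_j$ by $(-1)^j$. This replaces $u_1$ by $\tilde u$. By (S), the third coordinate becomes constant. After negating the sequence if necessary, we may assume it equals $\frac12$.

Define the *phase* as $\omega=q-\frac12$ for the first player and $\omega=q$ for the second. Phases of strategies lie in $\mathbb Z+\frac12$. The next target has phase $-\omega/4$ after a move of the first player, and $\omega/4$ after a move of the second. Rounding changes $q$ by at most 1, so consecutive phases satisfy $|\omega'|\le|\omega|/4+1$. Eventually, therefore, $|\omega|=\frac12$ at every step.

Since $p-q=2z_2$ is even, there is exactly one strategy with $|\omega|=\frac12$ and third coordinate $\frac12$ for each $p\in\frac12\mathbb Z$. It belongs to the first player exactly when $p$ is an integer. The phases are as follows.

| $p \bmod 2$ | $0$ | $1/2$ | $1$ | $3/2$ |
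|---|---|---|---|---|
| phase | $-1/2$ | $1/2$ | $1/2$ | $-1/2$ |
| phase of the next target | $1/8$ | $1/8$ | $-1/8$ | $-1/8$ |

The next target's phase always has the sign of the phase at $p+\frac12$. Since $(5/8)^2-(3/8)^2=1/4$, the next value of $p$ is $p+\delta$, where $\delta\in\mathbb Z+\frac12$ minimizes
$$
(\delta+\rho p)^2+\tfrac14\cdot\mathbf 1\big\{\delta\notin\tfrac12+2\mathbb Z\big\}.
$$
The minimum is at most $\frac12$, so $|\delta+\rho p|<\frac34$. If $\rho|p|\ge\frac78$, it follows that $|p+\delta|\le\sigma|p|+\frac34\le|p|-\frac18$. Thus we eventually have $\rho|p|<\frac78$.

In this range, direct comparison gives $\delta=\frac12$ if $\rho p<\frac18$, and $\delta=-\frac12$ if $\rho p>\frac18$. So $p$ moves in half steps toward $1/(8\rho)=2M+\frac14$. It then alternates between $2M$ and $2M+\frac12$.

In the original coordinates, these two strategies are $x^+=(M,M,\frac12)$ and $y^+=(M+\frac12,M,\frac12)$. Proposition 7 applies with $J=-I$, and it gives $E_1=M^2$ and $E_2=M^2+M/2$. ∎

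## 4 Limitations and Future Work

Our lower bounds concern distributions on traps. They do not apply to methods that also use transient iterates or add responses to mixed strategies, as Remark 1 illustrates. They are also worst-case results, and so are compatible with the exact equilibria observed on the random instances of [8].

The exact constant in Corollary 3 is taken over all lattices. For $\mathbb Z^n$ with identity quadratic terms and large $n$, we have determined the error within an absolute factor for every $\sigma$, and asymptotically as $\sigma\to1$. The exact constant for a general fixed $\sigma$ remains open. We also do not know whether two variables suffice in Theorem 6, and we have not tried to optimize the numbers 70 and $c$ in Theorem 5.

Finally, we have treated only two players. With more players, the range of $\sigma$ in which the error is finite must first be changed. For instance, suppose three players on $\mathbb Z$ each have as target $2/3$ of the sum of the other two strategies. Every interaction matrix has norm $\sqrt8/3<1$, yet the iterates from $(2,2,2)$ diverge, contrary to the extension sketched in [8, Appendix B].

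## A Auxiliary results

**Proposition 9.** *For all $e,s>0$, there is a translate $\Gamma(e,s)$ of a planar lattice with covering radius $e$ such that*

- *$\Gamma(e,s)=-\Gamma(e,s)$;*
- *$(e+s,0)$ is a nearest point of $\Gamma(e,s)$ to $(s,0)$;*
- *the least squared norm in $\Gamma(e,s)$ is $\max\{0,e^2-s^2\}$.*

*Proof.* For $e\le a<2e$, put $b=\sqrt{a(2e-a)}$. Then $0<b\le a$ and $a^2+b^2=2ae$. Consider the lattice
$$
\Lambda=\{(ia,jb): i,j\in\mathbb Z,\ i+j\text{ even}\}.
$$
Each of its points satisfies
$$
\|(ia,jb)-(-e,0)\|^2-e^2=a^2i(i+1)+b^2(i+j^2)\ge b^2\big((i+1)^2+j^2-1\big)\ge0 .
$$
The first inequality uses $i(i+1)\ge0$, and the second uses $(i,j)\ne(-1,0)$. So the origin is a nearest lattice point to $(-e,0)$, and the covering radius is at least $e$.

The triangle with vertices $0$ and $(-a,\pm b)$ has circumcenter $(-e,0)$ and circumradius $e$. The lattice translates of this triangle and of its negative tile the plane. If $z=\sum_it_iw_i$ is a convex combination of the vertices of a tile with circumcenter $o$, then
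$$
\sum_it_i\|w_i-z\|^2=e^2-\|z-o\|^2\le e^2 .
$$
Hence the covering radius equals $e$.

Set $\Gamma(e,s)=(e+s,0)+\Lambda$. Then $(e+s,0)$ is a nearest point to $(s,0)$. It remains to choose $a$.

If $s<e$, take $a=e+s$. Then $\Gamma(e,s)=\{(ia,jb):i+j\text{ odd}\}$. This set is symmetric, and its least squared norm is $b^2=e^2-s^2$.

If $s\ge e$, put $k=\lfloor(e+s)/(2e)\rfloor\ge1$ and take $a=(e+s)/(2k)$, which lies in $[e,2e)$. Then $(e+s,0)\in\Lambda$, so $\Gamma(e,s)=\Lambda$. This set is symmetric and contains the origin. ∎
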